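# Merging and Comparing Two Bayesian Networks is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two operations on a pair of Bayesian-network structures over the same $n$ variables. The first is to merge them into the simplest structure that can represent every distribution that either one can. We show that it is NP-hard to tell whether some merged structure has at most seven parents per node or every merged structure contains a clique of $n^{1-\epsilon}$ nodes, even when the inputs have at most two parents per node. The minimum number of edges is therefore hard to approximate within $n^{1-\epsilon}$, and the minimum number of parameters within $2^{n^{1-\epsilon}}$. Both exponents are optimal. The second operation is to compute the model-oriented distance, which is the least number of edge insertions and deletions leading from one equivalence class to the other. For structures with at most $k$ parents per node, and for every $k \geq 3$, we show that this problem is NP-complete, has no approximation scheme unless P = NP, and can be approximated within $8k+1$.

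## 1 INTRODUCTION

Two experts, or two runs of a learning algorithm, seldom produce the same Bayesian-network structure. It is then natural to ask for one structure that accommodates both, or for a measure of how far apart they are. Because different graphs can describe the same model, neither question is answered by comparing edges.

A structure that can represent every distribution represented by the inputs is called a *consensus*. Matzkevich and Abramson (1993) show that several formulations of the merging task in terms of arc reversals are hard. Peña (2011) shows, using three input graphs, that finding a consensus with exactly the minimum number of parameters is NP-hard. Later work has concentrated on heuristics (Puerta et al., 2021; Torrijos et al., 2026). The hardness results leave open whether an efficient algorithm can always come close to the optimum.

For the second question, Taeb, Guo and Henckel (2025) propose the *model-oriented distance*, the length of a shortest path between two models in the Hasse diagram of the inclusion order. This is also the number of insert and delete operators that separate the models in the search space of the GES algorithm (Chickering, 2002). Taeb et al. compute the distance by A\* search. Kang et al. (2026) give a lower bound, and speed up the computation for graphs that nearly decompose or are nearly polytrees. To our knowledge, the complexity of the distance has not been determined.

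In this paper, we answer both questions, the first with an idea of Chickering, Meek and Heckerman (2003), on which Peña also builds. To prove that large-sample learning is hard, they assemble components of the form $B \to C \leftarrow H \to F \leftarrow E$, where $H$ is hidden. A model that must do without $H$ has two economical configurations for each component, and acyclicity turns the choices into a hard ordering problem.

Their two configurations differ by only two parameters, so a poor ordering costs little. We build components that also have two economical configurations, but in which every other choice forces a very large clique. Our inputs have no hidden variables. However, a node that comes late in the ordering of a consensus is hidden from the nodes before it, and we use one input to control which nodes of the other come late. The result is that no efficient algorithm does substantially better than returning a complete graph, unless P = NP. For the distance, we reduce from vertex cover using a five-node component that resembles theirs, with $H$ a common cause in one input and a common effect in the other.

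## 2 BACKGROUND

We use calligraphic letters for directed acyclic graphs (DAGs) and upper-case Greek letters $\Gamma$ and $\Lambda$ for undirected graphs. DAGs that are compared have the same $n$ nodes. Every node counts as its own ancestor. A *v-structure* is a triple $X \to Y \leftarrow Z$ with $X$ and $Z$ non-adjacent. A *clique* is a set of pairwise adjacent nodes. An edge $X \to Y$ is *covered* if the parents of $Y$ are exactly $X$ and the parents of $X$. When counting parameters we take all variables to be binary, so a node with $j$ parents contributes $2^j$.

A DAG $\mathcal{K}$ *includes* $\mathcal{G}$ if every d-separation of $\mathcal{K}$ holds in $\mathcal{G}$. Two DAGs are *equivalent* if each includes the other. A *consensus* of $\mathcal{G}_1$ and $\mathcal{G}_2$ is a DAG that includes both.

**Lemma 1 (Verma and Pearl, 1990; Chickering, 1995)** *Two DAGs are equivalent if and only if they have the same adjacencies and v-structures, and this holds if and only if a sequence of covered edge reversals transforms one into the other.*

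**Theorem 2 (Chickering, 2002)** *$\mathcal{K}$ includes $\mathcal{G}$ if and only if $\mathcal{G}$ can be transformed into $\mathcal{K}$, through DAGs, by edge additions and covered edge reversals.*

A *transformation* is a sequence of edge additions, edge deletions and covered edge reversals in which every graph is a DAG. Its *cost* is the number of additions and deletions, and $d(\mathcal{G}_1,\mathcal{G}_2)$ is the least cost of a transformation from $\mathcal{G}_1$ to $\mathcal{G}_2$. By Theorem 2, two equivalence classes are neighbors in the inclusion order exactly when they have members that differ by one edge. Thus $d$ is the model-oriented distance.

We next recall how inclusion depends on an ordering (see also Peña, 2011). The *moral graph* of a DAG is obtained by joining every two nodes that have a common child and dropping all directions. Fix a DAG $\mathcal{G}$ and any total ordering of its nodes. For a node $X$, let $M_X$ be the moral graph of the subgraph of $\mathcal{G}$ induced by the ancestors of $X$ and of its predecessors. We call the nodes of $M_X$ that come after $X$ *hidden*. The *boundary* $\mathbf{Bd}_{\mathcal{G}}(X)$ is the set of predecessors of $X$ that are joined to $X$ in $M_X$ by a path whose interior nodes are all hidden.

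**Lemma 3** *Let the ordering be a topological ordering of $\mathcal{K}$. Then $\mathcal{K}$ includes $\mathcal{G}$ if and only if, for every $X$, all members of $\mathbf{Bd}_{\mathcal{G}}(X)$ are parents of $X$ in $\mathcal{K}$.*

**Proof:** By Verma's theorem on boundary DAGs (Pearl, 1988), $\mathcal{K}$ includes $\mathcal{G}$ if and only if, for every $X$, the parents of $X$ in $\mathcal{K}$ d-separate $X$ from its other predecessors in $\mathcal{G}$. By the criterion of Lauritzen et al. (1990), this d-separation is the same as separation in $M_X$. A set of predecessors separates $X$ from the other predecessors in $M_X$ exactly when it contains the first predecessor on every path leaving $X$, that is, when it contains the boundary. □

An undirected graph is *chordal* if its vertices can be ordered so that the earlier neighbors of each vertex form a clique. The *treewidth* $tw(\Gamma)$ is the least $w$ such that some chordal supergraph of $\Gamma$ has no clique of more than $w+1$ vertices. Deleting a vertex lowers the treewidth by at most one, and contracting an edge never raises it.

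**Lemma 4** *Given $t$, we can construct in time polynomial in $t$ a simple graph with $O(t)$ vertices, maximum degree three, and treewidth at least $3t$.*

**Proof:** Bounded-degree expanders of any given size, up to a constant factor, can be constructed in polynomial time (Gabber and Galil, 1981). Their treewidth is linear in their size (Grohe and Marx, 2009). Discard loops and parallel edges, and replace each vertex by a path with one vertex for each incident edge. Contracting the paths restores the graph, so the treewidth has not decreased. □

The decision versions of our two problems are as follows.

**CONSENSUS**
INSTANCE: DAGs $\mathcal{G}_1$ and $\mathcal{G}_2$, and a bound $r$.
QUESTION: Is there a consensus of size at most $r$?

Here size may mean the number of edges, the largest number of parents, or the number of parameters. We treat all three together.

**DISTANCE**
INSTANCE: DAGs $\mathcal{G}_1$ and $\mathcal{G}_2$, and a bound $r$.
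QUESTION: Is $d(\mathcal{G}_1,\mathcal{G}_2) \leq r$?

Our first reduction starts from the following problem, which Opatrny (1979) shows is NP-complete.

**BETWEENNESS**
INSTANCE: Finite set $\mathbf{S}$, and a set $\mathbf{T}$ of triples $(a,c,b)$ of distinct elements of $\mathbf{S}$.
QUESTION: Can $\mathbf{S}$ be ordered so that, in every triple, $c$ lies between $a$ and $b$?

Our second reduction starts from $vc(\Gamma)$, the size of a smallest vertex cover of $\Gamma$. For some $\delta > 0$, it is NP-hard to approximate $vc(\Gamma)$ within $1+\delta$ on simple graphs of maximum degree three (Alimonti and Kann, 2000).

## 3 MAIN RESULTS

Section 3.1 reduces BETWEENNESS to CONSENSUS, and Section 3.2 establishes the gap between the two kinds of instance. Section 3.3 proves that DISTANCE is hard. Section 3.4 gives an approximation algorithm for the distance, and treats the problem of finding a largest common submodel.

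### 3.1 A REDUCTION FROM BETWEENNESS TO CONSENSUS

Let $(\mathbf{S},\mathbf{T})$ be an instance of BETWEENNESS, and let $t$ be a positive integer to be chosen later. Take the graph of Lemma 4, replace each of its edges by a path of three edges, and call the result $\Lambda$. Then $tw(\Lambda) \geq 3t$. Each vertex of $\Lambda$ is either *original* or *new*. Each three-edge path has two *outer* edges and one *middle* edge.

For each $s \in \mathbf{S}$ we create a node $V_s$. For each triple $(a,c,b) \in \mathbf{T}$ we create a *triple component* consisting of two copies of $\Lambda$. A copy has one *vertex node* for each vertex of $\Lambda$ and one *edge node* for each edge of $\Lambda$. Table 1 assigns to each of these nodes an element of the triple, called its *anchor*.

| | original vertices | new vertices | outer edges | middle edges |
|---|---|---|---|---|
| first copy | $a$ | $b$ | $c$ | $c$ |
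| second copy | $c$ | $c$ | $a$ | $b$ |

Table 1: Anchors in the component for the triple $(a,c,b)$.

Finally, for each $s$, list all of the edge nodes anchored at $s$ as $E_{s,1},\ldots,E_{s,m_s}$, and create *collector nodes* $R_{s,1},\ldots,R_{s,m_s}$.

The DAG $\mathcal{G}_1$ has an edge from $V_s$ to every vertex node anchored at $s$, and no other edges. The DAG $\mathcal{G}_2$ has the following edges:

1. an edge into each edge node from the vertex nodes of its two endpoints in the same copy;
2. the edges $E_{s,i} \to R_{s,i}$;
3. the path $R_{s,1} \to \cdots \to R_{s,m_s} \to V_s$, for each $s$ with $m_s>0$.

Each node has at most one parent in $\mathcal{G}_1$. In $\mathcal{G}_2$, each node has at most two parents and at most three neighbors, and every edge node anchored at $s$ is an ancestor of $V_s$. The construction takes time polynomial in $|\mathbf{S}|+|\mathbf{T}|$ and $t$. For some absolute integer constant $C$,

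$$n \leq C\,(|\mathbf{S}|+|\mathbf{T}|)\,t. \qquad (1)$$

The role of $\mathcal{G}_1$ is to keep most vertex nodes after their anchors. The first copy then becomes expensive if $c$ is first in its triple, and the second copy becomes expensive if $c$ is last. The orders $a,c,b$ and $b,c,a$ are the two economical configurations.

### 3.2 REDUCTION PROOFS

**Theorem 5** *If the instance of BETWEENNESS has a solution, then $\mathcal{G}_1$ and $\mathcal{G}_2$ have a consensus with at most seven parents per node.*

**Proof:** We order the nodes in blocks, one for each $s \in \mathbf{S}$, with the blocks arranged as in the solution. The block for $s$ contains, in order, the edge nodes anchored at $s$, the collectors $R_{s,1},\ldots,R_{s,m_s}$, the node $V_s$, and the vertex nodes anchored at $s$.

Give each node $X$ the parents $\mathbf{Bd}_{\mathcal{G}_1}(X) \cup \mathbf{Bd}_{\mathcal{G}_2}(X)$. By Lemma 3, the result is a consensus. The ordering is topological for $\mathcal{G}_1$, so $\mathbf{Bd}_{\mathcal{G}_1}(X)$ is the parent set of $X$ in $\mathcal{G}_1$, which has at most one member. It remains to show that boundaries in $\mathcal{G}_2$ have at most six members.

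The only edges of $\mathcal{G}_2$ that can point backward in the ordering lead out of vertex nodes, and vertex nodes have no parents. Every hidden node of $M_X$ is therefore a vertex node. In particular, if $X$ is not a vertex node, then none of its children is in $M_X$, and its only neighbors there are its parents. If $X$ is a collector or some $V_s$, these parents precede $X$, and the boundary has at most two members.

Now let $X$ be a vertex node or an edge node in the component for $(a,c,b)$. Call an edge of a copy *present* if its edge node is $X$ or precedes $X$. The neighbors of a vertex node in $M_X$ are its present incident edges and their other endpoints. Hence the paths that define the boundary of $X$ stay inside the copy containing $X$. Exactly one of $a$ and $b$ precedes $c$. Call the nodes anchored at that element *early*, and those anchored at the other *late*.

*First copy.* The ordering lists the early vertices, then all of the edges, and then the late vertices. If $X$ is an early vertex, no edge is present and the boundary is empty. If $X$ is an edge with no late endpoint, the boundary consists of its two endpoints.

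Otherwise, consider the subgraph of $\Lambda$ induced by the late vertices. Let $\mathbf{D}$ be its connected component containing $X$, or containing the late endpoints of $X$ if $X$ is an edge. All hidden nodes of the copy are late, so the interior of each path that defines the boundary lies in $\mathbf{D}$. Thus $X$ and its boundary lie among the edges incident to $\mathbf{D}$ and their endpoints. The set $\mathbf{D}$ is either one original vertex or two adjacent new vertices. In both cases there are at most three such edges and four such endpoints. One of these seven nodes is $X$, so the boundary has at most six members.

*Second copy.* The ordering lists the early edges, then all of the vertices, and then the late edges. If $X$ is a late edge, the boundary consists of its two endpoints. Otherwise only early edges are present, so $X$ and its boundary lie in one connected component of the spanning subgraph of $\Lambda$ formed by the early edges. The outer edges form stars with at most three edges, and the middle edges form a matching. A component again has at most three edges and four vertices, and the boundary has at most six members. □

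For the other direction we need two ways in which an ordering forces a clique. The second is the fill-in argument of Rose, Tarjan and Lueker (1976), applied to a moral graph.

**Lemma 6** *Let $\mathcal{K}$ include $\mathcal{G}$, and fix a topological ordering of $\mathcal{K}$.*

*(a) For any node $A$, the children of $A$ in $\mathcal{G}$ that precede $A$ form a clique in $\mathcal{K}$.*

*(b) Let $\Gamma$ be an undirected graph on a non-empty set $\mathbf{U}$ of nodes. Suppose that the endpoints of each edge of $\Gamma$ have a common child in $\mathcal{G}$, and that this child is an ancestor in $\mathcal{G}$ of a node preceding all of $\mathbf{U}$. Then $\mathcal{K}$ has a clique of $tw(\Gamma)+1$ nodes.*

**Proof:** For (a), let $Y$ and $X$ be two such children, with $Y$ first. The path $Y - A - X$ lies in $M_X$, and $A$ is hidden. By Lemma 3, $Y$ is a parent of $X$ in $\mathcal{K}$.

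For (b), the hypothesis implies that every edge of $\Gamma$ is an edge of $M_X$ for every $X \in \mathbf{U}$. Define $\Gamma^+$ on $\mathbf{U}$ by joining two nodes whenever $\Gamma$ has a path between them whose interior nodes come after both. Then $\Gamma^+$ contains $\Gamma$. By Lemma 3, nodes adjacent in $\Gamma^+$ are adjacent in $\mathcal{K}$.

Suppose that $Y$ and $Z$ are earlier neighbors of $X$ in $\Gamma^+$. Joining their two paths at $X$ gives a walk from $Y$ to $Z$ whose interior nodes come after both, so $Y$ and $Z$ are adjacent in $\Gamma^+$. Thus $\Gamma^+$ is a chordal supergraph of $\Gamma$, and it has a clique of $tw(\Gamma)+1$ nodes. □

**Theorem 7** *If the instance of BETWEENNESS has no solution, then every consensus of $\mathcal{G}_1$ and $\mathcal{G}_2$ has a clique of $t$ nodes.*

**Proof:** Suppose that a consensus $\mathcal{K}$ has no such clique, and fix a topological ordering of $\mathcal{K}$. By Lemma 6(a) applied to $\mathcal{G}_1$, fewer than $t$ of the vertex nodes anchored at any $s$ precede $V_s$. The order of the nodes $V_s$ is not a solution, so for some triple $(a,c,b)$, the node $V_c$ is first or last among $V_a$, $V_b$ and $V_c$.

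If $V_c$ is first, let $\mathbf{U}$ be the set of vertex nodes in the first copy that come after $V_c$. An omitted vertex node precedes both $V_a$ and $V_b$, so fewer than $2t$ are omitted. Every edge node of this copy is an ancestor of $V_c$ in $\mathcal{G}_2$, and $V_c$ precedes all of $\mathbf{U}$.

If $V_c$ is last, let $\mathbf{U}$ be the set of vertex nodes in the second copy that come after $V_c$. Fewer than $t$ are omitted. Every edge node of this copy is an ancestor of $V_a$ or $V_b$ in $\mathcal{G}_2$, and both precede all of $\mathbf{U}$.

In either case, Lemma 6(b) applies to $\mathcal{G}_2$ and the subgraph of $\Lambda$ induced by $\mathbf{U}$. This subgraph has treewidth at least $3t-2t=t$. Hence $\mathcal{K}$ has a clique of $t$ nodes, which is a contradiction. □

We can now state our first main result.

**Theorem 8** *For every $\epsilon>0$, it is NP-hard to distinguish pairs of DAGs that have a consensus with at most seven parents per node from pairs for which every consensus has a clique of at least $n^{1-\epsilon}$ nodes. This holds when the first DAG has at most one parent per node, and the second has at most two parents and three neighbors per node.*

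**Proof:** Fix an integer $q \geq 1/\epsilon$, and let $t=(C(|\mathbf{S}|+|\mathbf{T}|))^q$. The reduction is then polynomial. Equation 1 gives $n \leq t^{1+1/q}$, and hence $t \geq n^{1-\epsilon}$. Apply Theorems 5 and 7. □

**Corollary 9** *For every $\epsilon>0$, and for the same inputs, it is NP-hard to approximate the minimum size of a consensus within $n^{1-\epsilon}$ when size is the number of edges or the largest number of parents. It is NP-hard to approximate it within $2^{n^{1-\epsilon}}$ when size is the number of parameters.*

**Proof:** A DAG with at most seven parents per node has at most $7n$ edges and $128n$ parameters. A DAG with a clique of $t$ nodes has at least $t(t-1)/2$ edges, a node with at least $t-1$ parents, and at least $2^{t-1}$ parameters. Apply Theorem 8 with $\epsilon/3$ in place of $\epsilon$. □

These exponents cannot be improved. Placing a complete DAG on each connected component of the union of the inputs yields a consensus. By Theorem 2, every consensus retains all adjacencies of both inputs, and so has at least $m-1$ edges on a component with $m$ nodes. The complete DAGs are therefore within $n/2$ of optimal for edges. They are trivially within $n$ for parents and $2^n$ for parameters.

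### 3.3 A REDUCTION FROM VERTEX COVER TO DISTANCE

A cheapest transformation need not pass through a consensus, because it can interleave additions and deletions. We therefore need a lower bound that holds for all transformations.

Let $\Delta$ be the set of pairs of nodes that are adjacent in exactly one of $\mathcal{G}_1$ and $\mathcal{G}_2$. A triple $(X,Y,Z)$ is a *conflict* if $Y$ is adjacent to $X$ and $Z$ in both DAGs, $X$ and $Z$ are adjacent in neither, and the triple is a v-structure in exactly one. We say that a transformation *touches* a pair if it adds or deletes an edge on that pair. The next lemma is elementary; compare the mismatch bound of Kang et al. (2026).

**Lemma 10** *Let $\mathbf{P}$ be the set of pairs outside $\Delta$ that are touched by a transformation from $\mathcal{G}_1$ to $\mathcal{G}_2$. Then $\mathbf{P}$ contains one of the three pairs of every conflict, and the cost is at least $|\Delta|+2|\mathbf{P}|$.*

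**Proof:** The three pairs of a conflict lie outside $\Delta$. If none is touched, then no addition or deletion changes whether the triple is a v-structure. By Lemma 1, no covered reversal does either, which contradicts the definition of a conflict. Each pair in $\Delta$ is touched at least once, and each pair in $\mathbf{P}$ is touched a positive even number of times. □

Let $\Gamma=(\mathbf{W},\mathbf{E})$ be a simple graph of maximum degree three. Its edges can be properly colored with four colors in polynomial time (Misra and Gries, 1992). Merging the colors in pairs, we color the edges red and blue so that no vertex meets more than two edges of one color.

We create nodes $B_v$ and $C_v$ for each $v\in\mathbf{W}$, and a node $H_e$ for each $e\in\mathbf{E}$. For $e=\{u,v\}$, consider the two patterns

$$B_u \to C_u \leftarrow H_e \to C_v \leftarrow B_v, \qquad (2)$$

$$B_u \to C_u \to H_e \leftarrow C_v \leftarrow B_v. \qquad (3)$$

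Pattern 2 has the same shape as the core of the component of Chickering et al. (2003). If $e$ is red, then $\mathcal{G}_1$ contains Pattern 2 and $\mathcal{G}_2$ contains Pattern 3. If $e$ is blue, the roles are exchanged.

Whenever two edges $e$ and $f$ of the same color share a vertex, we also join $H_e$ and $H_f$ by a *shield*, directed according to a fixed ordering of $\mathbf{E}$. Red shields belong only to $\mathcal{G}_1$, and blue shields only to $\mathcal{G}_2$. There are no other edges, so $\Delta$ is the set of shields. Each $H_e$ meets at most two shields, and hence $|\Delta|\leq|\mathbf{E}|$.

To see that $\mathcal{G}_1$ is acyclic, list the $B$ nodes, the red $H$ nodes in their fixed order, the $C$ nodes, and the blue $H$ nodes. The argument for $\mathcal{G}_2$ is symmetric. In both DAGs, each node has at most three parents and four neighbors.

**Theorem 11** *For these DAGs, $d(\mathcal{G}_1,\mathcal{G}_2)=|\Delta|+2|\mathbf{E}|+2\,vc(\Gamma)$.*

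**Proof:** We first prove the lower bound. Take any transformation, let $\mathbf{P}$ be as in Lemma 10, and let $\mathbf{W}'$ be the set of $v$ with $\{B_v,C_v\}\in\mathbf{P}$. To each $e=\{u,v\}$ we assign the five pairs

$$\{B_u,H_e\},\ \{C_u,H_e\},\ \{B_v,H_e\},\ \{C_v,H_e\},\ \{C_u,C_v\}.$$

No pair is assigned to two edges. Because $(C_u,H_e,C_v)$ is a conflict, $\mathbf{P}$ contains at least one pair assigned to $e$. The triples $(B_u,C_u,H_e)$ and $(B_v,C_v,H_e)$ are also conflicts, and they share no pair. Thus if neither $u$ nor $v$ is in $\mathbf{W}'$, then $\mathbf{P}$ contains at least two pairs assigned to $e$.

Let $j$ be the number of edges with no endpoint in $\mathbf{W}'$. Adding one endpoint of each such edge to $\mathbf{W}'$ gives a vertex cover, so

$$|\mathbf{P}| \geq |\mathbf{E}|+|\mathbf{W}'|+j \geq |\mathbf{E}|+vc(\Gamma).$$

Lemma 10 now gives the lower bound.

For the upper bound, let $\mathbf{W}^*$ be a smallest vertex cover, and choose for each edge $e$ an endpoint $\kappa(e)\in\mathbf{W}^*$. Delete from $\mathcal{G}_1$:

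1. the edge $B_v\to C_v$, for each $v\in\mathbf{W}^*$;
2. the edge between $H_e$ and $C_u$, for each $e$, where $u$ is the endpoint other than $\kappa(e)$;
3. each red shield between $H_e$ and $H_f$ with $\kappa(e)\neq\kappa(f)$.

What remains consists of isolated nodes, isolated edges $B_v\to C_v$, and one connected piece for each $v\in\mathbf{W}^*$. That piece contains $C_v$ and the nodes $H_e$ with $\kappa(e)=v$. Its red nodes are parents of $C_v$, joined by a shield if there are two of them, and its blue nodes are children of $C_v$. The piece therefore has no v-structure.

We change each piece in three steps. First, direct the edges between $C_v$ and the red nodes away from $C_v$. Second, delete the red shield if there is one, and add the blue shield, directed as in $\mathcal{G}_2$, if the piece has two blue nodes. Third, direct the edges between $C_v$ and the blue nodes into $C_v$. Before and after each step, the piece is acyclic and has no v-structure. By Lemma 1, the first and third steps can be carried out by covered reversals.

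The graph is now a subgraph of $\mathcal{G}_2$, and we add the missing edges. Each shield has been touched once. Each of the $vc(\Gamma)+|\mathbf{E}|$ pairs in items 1 and 2 has been touched twice, and no other pair has been touched. □

Our second main result follows.

**Theorem 12** *DISTANCE is NP-complete, and for some $\delta'>0$ it is NP-hard to approximate $d$ within $1+\delta'$. Both statements hold for DAGs with at most three parents and four neighbors per node.*

**Proof:** Deleting all edges of $\mathcal{G}_1$ and adding those of $\mathcal{G}_2$ shows that $d\leq n^2$. A certificate lists the DAGs immediately before and after each addition or deletion, and the equivalences between these steps are checked with Lemma 1. Thus DISTANCE is in NP, and Theorem 11 shows that it is NP-hard.

In the reduction, $|\Delta|\leq|\mathbf{E}|\leq 3\,vc(\Gamma)$, and so $d\leq 11\,vc(\Gamma)$. By Theorem 11, approximating $d$ within $1+\delta'$ approximates $vc(\Gamma)$ within $1+11\delta'/2$. This is NP-hard when $\delta'$ is small enough. □

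### 3.4 EXTENSIONS

In contrast to the consensus, the distance can be approximated within a constant factor whenever the number of parents is bounded. We use a variant of the argument by which Chickering (1995) connects equivalent DAGs.

**Theorem 13** *If $\mathcal{G}_1$ and $\mathcal{G}_2$ have at most $k$ parents per node, then a transformation of cost at most $(8k+1)\,d(\mathcal{G}_1,\mathcal{G}_2)$ can be found in polynomial time.*

**Proof:** Greedily choose a maximal family of conflicts no two of which share a pair, and let $\mu$ be its size. By Lemma 10, $d\geq|\Delta|+2\mu$. *Mark* every node that belongs to a pair of $\Delta$ or to a chosen conflict. At most $2|\Delta|+3\mu$ nodes are marked, and by maximality every conflict has at least two marked nodes.

Delete from $\mathcal{G}_1$ its edges on pairs of $\Delta$, and list the nodes in a topological order of $\mathcal{G}_1$. Process the nodes in reverse topological order of $\mathcal{G}_2$. To process $X$, move it to the right, one position at a time, until it follows all unprocessed nodes. Whenever $X$ passes an adjacent node $Y$, reverse the edge $X\to Y$.

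The list remains a topological order throughout, and it ends as the chosen order of $\mathcal{G}_2$. Each pair of nodes is exchanged at most once. Hence each reversed edge is $X\to Y$ in $\mathcal{G}_1$ and $Y\to X$ in $\mathcal{G}_2$. We finish by adding the edges of $\mathcal{G}_2$ on pairs of $\Delta$.

We claim that the reversal of $X\to Y$ is covered if $X$ and $Y$ are both unmarked. Otherwise, some node $Z$ that precedes both in the list is adjacent to exactly one of them. This node is unprocessed. At most one of the three nodes is marked, so none of their pairs is in $\Delta$ and they do not form a conflict. There are two cases.

- If $Z$ is adjacent to $X$, then $Z\to X\leftarrow Y$ is a v-structure in $\mathcal{G}_2$, because $X$ follows all unprocessed nodes in the order of $\mathcal{G}_2$. It is not a v-structure in $\mathcal{G}_1$.
- If $Z$ is adjacent to $Y$, then $Z\to Y\leftarrow X$ is a v-structure in $\mathcal{G}_1$, because $Z$ and $Y$ have not been exchanged. It is not a v-structure in $\mathcal{G}_2$.

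Each case gives a conflict, which proves the claim.

We perform every other reversal as a deletion followed by an addition, at cost two. A reversed edge that meets a node points into that node in $\mathcal{G}_1$ or in $\mathcal{G}_2$, so each node meets at most $2k$ reversed edges. The total cost is at most

$$|\Delta|+4k\,(2|\Delta|+3\mu)\leq(8k+1)(|\Delta|+2\mu)\leq(8k+1)\,d. \qquad \Box$$

Finally, we consider the counterpart of a consensus from below. A *common submodel* is a DAG that both inputs include. Taeb, Bühlmann and Chandrasekaran (2024) use the size of a largest common submodel to count the true discoveries in an estimated model.

**Theorem 14** *For every $\epsilon>0$, it is NP-hard to approximate within $n^{1-\epsilon}$ the largest number of edges in a common submodel of two DAGs.*

**Proof:** Given an undirected graph $\Gamma$, form $\mathcal{G}_1$ by orienting $\Gamma$ acyclically and adding a node $Y$ that is a child of every vertex. Let $\mathcal{G}_2$ contain only the edges from $Y$ to every vertex.

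By Theorem 2, every edge of a common submodel $\mathcal{F}$ meets $Y$. Let $X$ and $Z$ be two neighbors of $Y$ in $\mathcal{F}$. They are d-separated by $Y$ in $\mathcal{G}_2$, so they are not both parents of $Y$ in $\mathcal{F}$. They are therefore d-connected in $\mathcal{F}$, and hence in $\mathcal{G}_1$, given every set of other nodes that omits $Y$. If they were non-adjacent in $\Gamma$, the parents of the later one would d-separate them in $\mathcal{G}_1$, and this set omits $Y$. Thus the neighbors of $Y$ in $\mathcal{F}$ form a clique of $\Gamma$.

Conversely, for any clique $\mathbf{Q}$ of $\Gamma$, the edges from $Y$ to $\mathbf{Q}$ form a subgraph of $\mathcal{G}_2$. This DAG is also included in the complete DAG on $\mathbf{Q}\cup\{Y\}$ that is a subgraph of $\mathcal{G}_1$. The optimum therefore equals the clique number of $\Gamma$, which is NP-hard to approximate within $n^{1-\epsilon}$ for every $\epsilon>0$ (Zuckerman, 2007). □

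## 4 CONCLUSION

We have determined the approximability of merging two Bayesian-network structures, up to an arbitrarily small change in the exponent. Unless P = NP, every efficient merging algorithm sometimes returns a structure with $2^{n^{1-\epsilon}}$ parameters when $128n$ would suffice. We have also shown that the model-oriented distance is NP-complete. For each fixed bound $k\geq3$ on the number of parents, it has a constant-factor approximation but, unless P = NP, no approximation scheme.

These are worst-case results, and they concern a consensus that includes its inputs exactly. They do not apply to methods that may discard some of the dependences in the inputs, such as the pruning method of Torrijos et al. (2026). Theorem 8 gives a reason to study such relaxations.

Three cases remain open. With one parent per node there are no v-structures and the distance equals $|\Delta|$, whereas with three it is hard; we do not know its complexity with two. We also do not know whether the distance has a constant-factor approximation when the number of parents is unbounded. Lastly, our consensus reduction relies on v-structures in one input, so it does not settle the approximability of merging two forests.

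## References

[Alimonti and Kann, 2000] Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134.

[Chickering, 1995] Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pages 87–98.

[Chickering, 2002] Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554.

[Chickering et al., 2003] Chickering, D. M., Meek, C., and Heckerman, D. (2003). Large-sample learning of Bayesian networks is NP-hard. In *Proceedings of the Nineteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1212.2468.

[Gabber and Galil, 1981] Gabber, O. and Galil, Z. (1981). Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 22:407–420.

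[Grohe and Marx, 2009] Grohe, M. and Marx, D. (2009). On tree width, bramble size, and expansion. *Journal of Combinatorial Theory, Series B*, 99:218–228.

[Kang et al., 2026] Kang, J., Mazumder, A., Lembo, G. C., and Taeb, A. (2026). Interpretable confidence regions for causal discovery. arXiv:2611.17771.

[Lauritzen et al., 1990] Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20:491–505.

[Matzkevich and Abramson, 1993] Matzkevich, I. and Abramson, B. (1993). Some complexity considerations in the combination of belief networks. In *Proceedings of the Ninth Conference on Uncertainty in Artificial Intelligence*.

[Misra and Gries, 1992] Misra, J. and Gries, D. (1992). A constructive proof of Vizing's theorem. *Information Processing Letters*, 41:131–133.

[Opatrny, 1979] Opatrny, J. (1979). Total ordering problem. *SIAM Journal on Computing*, 8:111–114.

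[Pearl, 1988] Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

[Peña, 2011] Peña, J. M. (2011). Finding consensus Bayesian network structures. *Journal of Artificial Intelligence Research*, 42:661–687.

[Puerta et al., 2021] Puerta, J. M., Aledo, J. A., Gámez, J. A., and Laborda, J. D. (2021). Efficient and accurate structural fusion of Bayesian networks. *Information Fusion*, 66:155–169.

[Rose et al., 1976] Rose, D. J., Tarjan, R. E., and Lueker, G. S. (1976). Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5:266–283.

[Taeb et al., 2024] Taeb, A., Bühlmann, P., and Chandrasekaran, V. (2024). Model selection over partially ordered sets. *Proceedings of the National Academy of Sciences*, 121.

[Taeb et al., 2025] Taeb, A., Guo, F. R., and Henckel, L. (2025). Model-oriented graph distances via partially ordered sets. arXiv preprint.

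[Torrijos et al., 2026] Torrijos, P., Gámez, J. A., Puerta, J. M., and Aledo, J. A. (2026). Genetic algorithms for tractable Bayesian network fusion via pre-fusion edge pruning. arXiv:2609.03724.

[Verma and Pearl, 1990] Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*.

[Zuckerman, 2007] Zuckerman, D. (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128.
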